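# Bayesian Inference with Logarithmically Many Samples via Recursive Rejection Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Rejection sampling performs Bayesian inference with one stored sample, but takes time exponential in the number $T$ of updates. Particle filters can take polynomial time, but store a whole cloud of samples. We determine the tradeoff between these extremes. Our main tool is a recursive form of rejection sampling. It reproduces the output of any branching particle system of expected size $n$, except with probability $\delta$, using $O(\log(n/\delta))$ stored particles and $n^2/\delta$ expected steps. Consequently, every model whose standard particle budget is polynomial in $T$ can be filtered in polynomial time with $O(\log T)$ stored samples, with no Gaussian approximation and no mixing assumption. We prove matching lower bounds for algorithms that access the model by simulation. Time $T^\beta$ requires $\Theta(\log T/\log\beta)$ samples, and with a constant number $K$ of samples the optimal time is $\exp(\Theta(T^{1/K}\log T))$.

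## 1 Introduction

Particle filters are the standard way to perform sequential inference when a model can be simulated but not solved [2, 3]. They carry many samples at once, so that good samples can replace bad ones. This makes them hard to use on small devices, or when each sample is large.

Wiebe, Granade, Kapoor and Svore [1] asked whether rejection sampling could take the place of the particle cloud. The obstacle is that the probability of surviving $T$ updates is exponentially small. Their rejection filter refits a Gaussian after every update, and so stores only a constant number of samples. The price is that it no longer targets the true posterior. This leaves open how many samples must be stored if inference is to be both accurate and efficient.

The general methods we know of store polynomially many. Branching filters [4] and ensemble rejection sampling [5] keep a population. Depth-first and backtracking samplers [6, 7] keep a sample for each time step. Windowed rejection sampling [8] relies on the model forgetting its past. The particle cascade [9] can run under a memory cap, but has no polynomial time guarantee when the cap is small. A lower bound on the number of particles is known for filters that never look ahead [10].

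We present a method, *recursive rejection filtering*, that needs only logarithmically many samples. It discards the large parts of a particle genealogy and redraws them by rejection when they are needed. The running time is only squared. We also show that logarithmically many samples are necessary, even with arbitrary lookahead and restarts, and we find the tradeoff below this threshold.

Several ingredients have earlier sources. Logarithmic checkpointing of deterministic computations is due to Bennett [11] and Griewank [12]; it depends on being able to recompute a discarded state exactly. The tree operation we use is Horton pruning, familiar from register allocation and branching processes [13, 14]. The fact that an event of probability $p$ can pay for $1/p$ retries is used in zero-knowledge simulation [15].

Two features of our setting matter. First, the evidence stays available, together with one rescaling constant per observation. The method saves samples, and is not a one-pass algorithm. Second, the simulator uses fresh randomness. If it can be replayed, then a sample can be traded for its history of seeds [16], and our lower bounds do not apply.

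## 2 Recursive Rejection Filtering

Let $X_0,\dots,X_T$ be a Markov chain with $X_0$ fixed and $T\ge2$. The evidence $E_t$ has likelihood $g_t(x)=P(E_t\mid X_t=x)$. Write $Z_t=P(E_1,\dots,E_t)>0$. Let $\pi_t$ be the law of $X_t$ given $E_1,\dots,E_t$, and let $\rho_t$ be its law given $E_1,\dots,E_{t-1}$.

A *$K$-register filter* holds at most $K$ samples. It can load $X_0$, copy a register, or *advance* a register. An advance replaces $X_{t-1}$ by a fresh draw of $X_t$ and reports $g_t(X_t)$. The filter may compute freely with these reports, and it outputs one of its registers. Time is the number of advances; our bookkeeping obeys the same bounds in unit-cost arithmetic. Accuracy $\epsilon\le1/2$ is measured in total variation.

For $s\le t$, let $h_{s,t}$ be the density, relative to $\rho_s$, of the law of $X_s$ given $E_1,\dots,E_t$. Define

$$N=\max_{t\le T}\sum_{s=1}^t\rho_s(h_{s,t}^2)\ \ge T .$$

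A bootstrap filter with $m$ particles estimates $Z_t$ with asymptotic relative variance $m^{-1}\sum_s(\rho_s(h_{s,t}^2)-1)$ [3]. Thus $N$ is the usual particle budget, up to an additive $T$. We assume that $N$, or an upper bound used in its place, is known.

We start from a branching filter. Call constants $\kappa_1,\dots,\kappa_T$ *valid* if

$$c_t:=Z_t/(\kappa_1\cdots\kappa_t)\in[1/2,2]\qquad\text{for all }t.$$

A sample $x$ that has just advanced to time $t$ has weight $w_t(x)=g_t(x)/\kappa_t$. It is replaced by $\xi$ copies, where $\xi\in\{\lfloor w_t\rfloor,\lceil w_t\rceil\}$ has mean $w_t$. The copies advance independently, and those present at time $T$ are *emitted*.

We put this process in binary form. A live particle $(t,x,k)$ stands for $k\ge1$ copies of $x$ at a time $t<T$, and it has two *moves*.

- If $k>1$, the moves give $(t,x,\lceil k/2\rceil)$ and $(t,x,\lfloor k/2\rfloor)$.
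- If $k=1$, the right move gives a dead particle. The left move advances $x$ to $x'$ and gives $(t+1,x',\xi)$. This particle is dead if $\xi=0$ or $t+1=T$, and in the latter case its copies are emitted.

More generally, a *branching rule* $S$ maps a particle to a random pair $(r,c)$. The *record* $r$ is a finite multiset of emitted samples, and $c$ is either empty or a pair of particles. Applying $S$ independently at every particle generates a tree. For the filter, $S$ applies both moves to a live particle, and dead particles are leaves.

We store a record as its size and one uniformly chosen element, plus any sums we want, such as those of $x$ and $xx^T$. Two records are added by choosing between their elements in proportion to their sizes.

**Algorithm 1: Recursive rejection filtering**

```
function Grow(j, x)
    if j = 0 then return S(x)
    r ← empty record
    loop
        repeat (r', c) ← Grow(j−1, x) until c is a pair      ▷ rejection
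        r ← r + r'
        for each of the two particles y in c
            (r', c') ← Grow(j−1, y)                          ▷ trial
            if c' is empty then r ← r + r' and remove y from c
            else discard r' and c'
        if c holds exactly one particle then x ← that particle
        else return (r, c)

function Simulate(x0, J)
    for j = 0, …, J
        (r, c) ← Grow(j, x0)
        if c is empty then return r
    return "overflow"
```

**Theorem 1.** *Let $S$ be any branching rule whose tree from $x_0$ has $n<\infty$ nodes in expectation. Algorithm 1 can be coupled to this tree so that it either returns exactly the tree's total record or reports overflow. Overflow occurs only if the tree has at least $2^{J+1}$ leaves. The algorithm stores $2J+O(1)$ particles and $J+O(1)$ records, and calls $S$ at most $2^Jn$ times in expectation.*

For $J=\lfloor\log_2(n/\delta)\rfloor$, overflow has probability at most $\delta$ and the expected cost is at most $n^2/\delta$.

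The proof is in Appendix B. The idea is that a trial shows whether a node is a leaf. If it is not, we remember only that fact, and later redraw the node's outcome conditionally on it. A node that branches with probability $p$ then costs $p\cdot(1/p)=1$ extra draw on average, however small $p$ is. Each level of recursion halves the number of leaves and at most doubles the work.

**Corollary 1.** *A filter with $O(\log(N/\epsilon))$ registers samples from $\pi_T$ within $\epsilon$ in time $\operatorname{poly}(N/\epsilon)$. Given valid constants, its expected time at fixed $\epsilon$ is $O(N^2T^2)$.*

*Proof.* Simulate $R=O(N/\epsilon^2)$ independent trees and add their records. Choose $J$ so that $4^J$ is a large enough constant multiple of $T^2NR/\epsilon$. Lemma 1 in Appendix A bounds the probability of any overflow, and Lemma 2 bounds the sampling error. The expected time is $O(R\,2^JT)$. Lemma 3 supplies the constants. ∎

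Appending any function of the past trajectory to the state leaves $N$ unchanged. The corollary therefore covers smoothing as well.

### 2.1 Bayesian Inference with Fewer Samples

Below the logarithmic threshold, samples can still be exchanged for time.

**Theorem 2.** *One can sample from $\pi_T$ within $\epsilon$ in either of the following ways.*

*(a) For any integer $B\ge144$, with $O(1+\log(N/\epsilon)/\log B)$ registers and time $(N/\epsilon)^{O(B)}$.*

*(b) For any $1\le K\le T$, with $K$ registers and time $(N/\epsilon)^{O(KT^{1/K})}$.*

**Theorem 3.** *Let $b\ge2$ and $L\ge K$ be integers, and let $T\ge b^L$. There is a model in which, for every possible evidence sequence, $N\le Tb^L$ and $\pi_T$ is a point mass. Any $K$-register filter with expected time $\tau$ outputs this point with probability at most*

$$\tau\,2^L\,b^{-b(L-K+1)}.\tag{1}$$

Together these theorems determine the tradeoff.

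**Corollary 2.** *Fix $\epsilon\le1/2$, and consider filters that are $\epsilon$-accurate on all models with $N\le T^2$.*

*(i) There is a constant $\beta_0$ such that, for $\beta_0\le\beta\le T$, the number of registers needed for time $T^\beta$ is $\Theta(\log T/\log\beta)$. In particular, polynomial time needs $\Theta(\log T)$ registers.*

*(ii) For each fixed $K$, the optimal time with $K$ registers is $\exp(\Theta(T^{1/K}\log T))$.*

*Proof.* The upper bounds follow from Theorem 2.

For (i), take $L=2K$ and $b=\lfloor T^{1/(2K)}\rfloor$. If $b\ge2$, then $b\ge T^{1/(4K)}$ and $4^K\le T$, so (1) gives $\tau\ge T^{b/4-1}$. Hence $\tau\le T^\beta$ forces $T^{1/(2K)}\le4\beta+5$. This inequality also holds if $b<2$.

For (ii), take $L=K$ and $b=\lfloor T^{1/K}\rfloor$. Then (1) gives $\tau\ge2^{-K-1}b^b$. ∎

Appendix C extends the lower bound to algorithms that may inspect and compress their samples.

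## 3 Examples

The budget $N$ is often small for evidence drawn from the model itself. Suppose that, for all $s\le t$ and all earlier evidence,

$$\sum_e\sup_xP(e\mid X_s=x)\le D,$$

where $e$ ranges over the values of $(E_s,\dots,E_t)$. Conditionally on the earlier evidence,

$$\mathbb E\,\rho_s(h_{s,t}^2)=\sum_e\frac{\int P(e\mid x)^2\rho_s(dx)}{\int P(e\mid x)\,\rho_s(dx)}\le D.$$

Thus $N\le T^2D/\delta$ with probability at least $1-\delta$.

The hypothesis holds for every hidden Markov model with $D$ states, since the supremum is at most the sum over states. Such a model can be filtered in polynomial time with $O(\log(TD/(\epsilon\delta)))$ stored samples, even if it never mixes.

Next consider the frequency tracking problem of [1], with the random walk wrapped onto a circle. Outcomes are binary, and steps of standard deviation $\sigma\le1$ have density $O(1/\sigma)$. Hence $D=O(1/\sigma)$, even when the experimental settings depend on earlier outcomes. If the step size is unknown among $M$ values in $[\sigma,1]$, then $D=O(M/\sigma)$. Corollary 1 then samples the joint posterior of the frequency and the step size, however multimodal it is.

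## 4 Conclusion

Rejection sampling can replace the particle cloud without any parametric approximation. Logarithmically many stored samples suffice for polynomial time, and no simulation-based method can manage with asymptotically fewer in general. Theorem 1 makes no reference to inference, so it also applies to other independent branching simulations, such as fixed-rate splitting for rare events.

Three questions remain open. Is the quadratic overhead necessary? Can the rescaling constants be dispensed with? What is the tradeoff in bits when the simulator can be replayed?

## Appendix A: Error Analysis

We use three estimates. The first controls the branching filter.

**Lemma 1.** *Suppose the constants are valid.*

- *The emitted multiset $Y$ has mean measure $c_T\pi_T$, and $\mathbb E|Y|^2\le10N$.*
- *The number of live particles has mean at most $4T$ and second moment at most $40T^2N$.*
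- *If $u(y)$ is the mean number of samples emitted by the moves of a live particle $y$ and its descendants, then $\mathbb E\sum_{y\text{ live}}u(y)^2\le48N$.*

The second turns a mean measure into a sample.

**Lemma 2.** *Let $\pi$ be a probability measure, $c\ge1/2$ and $\delta\le1/2$. Suppose a random multiset $Y$ has mean measure at most $c\pi$, with $\mathbb E|Y|\ge(1-\delta)c$ and $\mathbb E|Y|^2\le V$. Then a uniform draw from the union of $R$ independent copies of $Y$ is within $\delta+4\sqrt{V/R}$ of $\pi$.*

The draw is arbitrary if the union is empty. The third estimate removes the need to know the constants.

**Lemma 3.** *Suppose that, given valid constants up to time $t$, we can sample from $\pi_t$ to any prescribed accuracy. Then valid constants can be found with probability $1-\epsilon$ from $\operatorname{poly}(N/\epsilon)$ draws of accuracy $1/\operatorname{poly}(N/\epsilon)$, with no additional registers.*

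It therefore suffices to prove the upper bounds for valid constants and in expected time. Stopping after $1/\epsilon$ times the expected bound gives a worst-case bound and adds $O(\epsilon)$ to the error.

## Appendix B: Proofs of Theorems

**Proof of Theorem 1.** To *prune* a finite binary tree, delete its leaves and merge each remaining maximal chain into one node. A chain continues as long as the current node has exactly one remaining child. The merged node is labelled by the top particle of the chain. Its record is the sum of the records on the chain and on the deleted leaves attached to it. A single leaf prunes to the empty tree.

Pruning a nontrivial tree preserves its total record. It also at least halves the number of leaves, because each new leaf ends at a node with two deleted leaves.

Write $S_j$ for the rule $\mathrm{Grow}(j,\cdot)$, and $p_j(x)$ for the probability that it returns a pair. We may generate an $S_j$-tree in two stages at each node. First we make a trial, and keep it if it gives a leaf. Otherwise we discard it and redraw until we obtain a pair. The outcome has the same law as a single draw.

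Condition on the root's trial giving a pair, and group the remaining draws by chains. The draws for one chain are exactly one execution of $S_{j+1}$. So the pruning of an $S_j$-tree, given that it is nonempty, is an $S_{j+1}$-tree.

Let $\mathcal T_j$ be the original tree pruned $j$ times, and let $a_j=P(\mathcal T_j\ne\emptyset)$. By induction, Simulate reaches round $j$ with probability $a_j$. It returns a given record in that round with the probability that $\mathcal T_j$ is a single leaf carrying that record. Overflow corresponds to $\mathcal T_{J+1}\neq\emptyset$, which requires $2^{J+1}$ leaves. This gives the coupling. The control flow never reads a record, so storing records in compressed form changes nothing.

For the cost, let $m_j$ be the mean measure of the node labels of $\mathcal T_j$. Let $\Phi_j(x,\cdot)$ be the mean measure of the arguments of the direct calls to $S_j$ made by $S_{j+1}(x)$.

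Executing $S_{j+1}$ once per node of $\mathcal T_{j+1}$ makes one trial at each non-root node of $\mathcal T_j$. It also makes $1/p_j(x)$ draws on average at each internal node labelled $x$. Internal nodes have mean measure $p_j(x)m_j(dx)$. Hence

$$m_{j+1}\Phi_j\le2m_j-a_j\delta_{x_0}.$$

Let $\nu_j$ be the mean measure of all calls to $S_j$ in Simulate. Every call uses fresh randomness, so

$$\nu_J=a_J\delta_{x_0}\le m_J,\qquad \nu_j=a_j\delta_{x_0}+\nu_{j+1}\Phi_j.$$

Downward induction gives $\nu_j\le2^{J-j}m_j$. At $j=0$ this bounds the expected number of calls by $2^Jn$.

Finally, while it waits for a subcall, each level holds one record and either $x$ or the pair $c$. ∎

**Proof of Lemma 1.** Let $Y_t$ be the multiset of copies at time $t$, and put $c_0=1$. By induction, $Y_t$ has mean measure $c_t\pi_t$, and the samples that have just advanced to time $s$ have mean measure $c_{s-1}\rho_s$. Such a sample $x$ yields on average $v_{s,t}(x)=(c_t/c_{s-1})h_{s,t}(x)$ copies at time $t$. Therefore

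$$\sum_{s\le t}\mathbb E\sum_xv_{s,t}(x)^2=\sum_{s\le t}\frac{c_t^2}{c_{s-1}}\rho_s(h_{s,t}^2)\le8N.\tag{2}$$

Classify ordered pairs of distinct copies in $Y_t$ by their last common sample. Since $\mathbb E\,\xi(\xi-1)\le w_s^2$, their expected number is at most the sum in (2). Thus $\mathbb E|Y_t|^2\le2+8N\le10N$. There are at most $2\sum_{t<T}|Y_t|$ live particles, so the first two claims follow.

When a count $\xi$ is repeatedly halved, the squares of all resulting counts sum to at most $3\xi^2$. This follows from $\lceil k/2\rceil^2+\lfloor k/2\rfloor^2\le5k^2/9$ for $k\ge2$. If one copy has mean yield $u$, the contribution to the last claim is therefore at most $3\xi(\xi-1)u^2+3\xi u^2$. The first terms total at most $24N$ in expectation, by (2). So do the second terms, by Jensen's inequality applied to the next advance of each copy. ∎

**Proof of Lemma 2.** Let $W$ be the union, and let $\mu=\mathbb E|W|\ge R/4$. For every set $A$ we have $\pi(A)\le\delta+\mathbb EW(A)/\mu$. With the convention $0/0=0$,

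$$\frac{\mathbb EW(A)}{\mu}-\mathbb E\frac{W(A)}{|W|}\le\mathbb E\left|\frac{|W|}{\mu}-1\right|\le\frac{\sqrt{RV}}{\mu}\le4\sqrt{V/R}.\qquad∎$$

**Proof of Lemma 3.** For $t=1,\dots,T$, draw $m=\lceil8NT^3/\epsilon\rceil$ samples from $\pi_{t-1}$, one at a time. Advance each, and let $\kappa_t$ be the average of the reported likelihoods.

With exact draws, $\kappa_t$ has mean $Z_t/Z_{t-1}$ and relative variance at most $N/m$. By Chebyshev's inequality, its relative error exceeds $1/(2T)$ with probability at most $\epsilon/(2T)$. Using draws of accuracy $\epsilon/(2mT)$ adds at most $\epsilon/(2T)$ to this probability. If no step fails, the constants are valid, since $(1\pm1/(2T))^t\in[1/2,2]$. ∎

**Proof of Theorem 2(a).** We contract the tree using Knuth's random descents [17], and preserve only its mean measure.

A *move system* consists of a start routine and two moves that act in place on live particles. Each of these may emit samples, and each leaves a live or dead particle. Its tree is obtained by running the start once and applying both moves independently at every live particle.

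Let $\Lambda$ be the mean measure of all emissions, and define $u$ as in Lemma 1. Let $n$ be the mean number of live particles, and put

$$H=\mathbb E\sum_{y\text{ live}}u(y)^2,\qquad U=\mathbb E\sum_{\text{start and moves}}(\text{number emitted})^2.$$

For the branching filter, $\Lambda=c_T\pi_T$, $n\le4T$, $H\le48N$ and $U\le10N$.

*Contraction.* A *descent* of length $i$ from $x$ applies $i$ uniformly random moves to a copy of $x$, stopping if it dies. A *survey* of length $i$ makes $2^i$ descents and counts the survivors $k$. The emissions of the $r$th move of each descent are kept with probability $2^{r-i}$, decided in advance. The survey leaves the new particle $(x,i,k)$, which is dead if $k=0$.

The contracted system is defined as follows.

- The start runs the old start. If the result is live, it is surveyed with a length $\varphi$ that is uniform on $\{1,\dots,B\}$.
- If $k>1$, the two moves split $k$ into halves.
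- If $k=1$, the right move gives a dead particle. The left move repeats descents of length $i$, with emissions suppressed, until one survives. It overwrites $x$ with the survivor and surveys it with length $B$.

A contraction needs one additional register.

Let $p$ be the survival probability of a descent from $x$. The count $k$ has mean $2^ip$. So the survivors drawn from this survey have the mean measure of the live descendants of $x$ at depth $i$. Consequently, surveyed particles have the old mean measure at depths $0,\varphi,\varphi+B,\dots$. The emissions of each old move are counted with total weight $2^i\cdot2^{-r}\cdot2^{r-i}=1$. We claim that the new system satisfies

$$\Lambda'=\Lambda,\qquad n'\le2n/B,\qquad H'\le6H,\qquad U'\le4^BU.\tag{3}$$

The first identity has just been shown. For the second, a survey creates at most $2k$ live particles, and each positive depth is selected with probability $1/B$.

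For the third, let $\bar u$ be the mean of $u$ at a survivor. A survey contributes at most $3k^2\bar u^2$, and

$$\mathbb Ek^2\bar u^2\le(2^ip\bar u)^2+2^ip\bar u^2\le u(x)^2+\mathbb E\sum_yu(y)^2,$$

where $y$ ranges over the live descendants of $x$ at depth $i$. Each old particle appears at most twice in these bounds.

For the fourth, each new routine passes on the emissions of at most $B2^B+1\le4^B$ old ones. The claim follows from the Cauchy–Schwarz inequality.

*Cost.* A survey uses $2^i$ descents. The rejection steps it causes use at most $2^i$ more on average. Thus executing the new tree calls the old routines with mean measure at most $2^B$ times that of the old tree. These bounds compose by linearity, as in Theorem 1.

*Sampling.* Contract $J$ times and run only the start routine. This takes expected time $O(2^{BJ}T)$. Its emissions have mean measure at most $\Lambda$, and their number has second moment at most $10N\,4^{BJ}$. The missing mass is the mean of $u$ at the root, taken to be zero if the root is dead. By Cauchy–Schwarz and (3), it is at most

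$$\sqrt{192\,TN\,(12/B)^J}.$$

This is at most $\epsilon/4$ for some $J=O(1+\log(N/\epsilon)/\log B)$. Apply Lemma 2 with $R=O(4^{BJ}N/\epsilon^2)$, adding all emissions to a single record. We use $J+2$ registers and expected time $O(8^{BJ}TN/\epsilon^2)=(N/\epsilon)^{O(B)}$. ∎

**Proof of Theorem 2(b).** We nest the approximate rejection sampling of [1]. Put $b=\lceil T^{1/K}\rceil$ and $A=\lceil8KTN/\epsilon\rceil$. Blocks of level 1 are single time steps. A block of level $j+1$ consists of at most $b$ consecutive blocks of level $j$, and level $K+1$ is the whole record.

To cross a block of level 1, advance and accept with probability $\min(1,w_t/A)$. To cross a block of level $2,\dots,K$ with $b'$ sub-blocks, keep the entering sample $x$ and make up to $R=A^{b'-1}$ tries. A try crosses the sub-blocks in order on a copy of $x$. Return the first success, and fail if there is none. At level $K+1$, reload $X_0$ and try until success. This uses $K$ registers.

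Let $W_I=\prod_{t\in I}w_t$. We claim that the path returned on a block $I$ of level at most $K$ has sub-probability density

$$A^{-1}W_I\prod_{I'\subseteq I}\theta_{I'}$$

relative to the Markov chain. The product runs over $I$ and its sub-blocks at every level, and $0\le\theta_{I'}\le1$.

For a single step, this holds with $\theta=\min(1,A/w_t)\ge1-w_t/A$. For a larger block, one try succeeds with probability $p\le A^{-b'}\mathbb E[W_I\mid x]$. Repetition multiplies its density by $(1-(1-p)^R)/p=R\theta_I$, where

$$1\ge\theta_I\ge1-Rp\ge1-\mathbb E[W_I\mid x]/A.$$

We take $\theta_I=1$ if $p=0$. This proves the claim by induction.

The output path therefore has the posterior law reweighted by $\prod\theta_I$. Its error is at most the posterior mean of $\sum_I(1-\theta_I)$.

Since $w_t\le4h_{t,t}$, the posterior mean of $w_t$ is at most $4\rho_t(h_{t,t}h_{t,T})\le4N$. For $I=[s,t]$ we have $\mathbb E[W_I\mid x]\le4\mathbb E[h_{s,t}(X_s)\mid X_{s-1}=x]$. The posterior density of $X_{s-1}$ relative to $\pi_{s-1}$ is $\mathbb E[h_{s,T}(X_s)\mid X_{s-1}]$. Cauchy–Schwarz and Jensen's inequality again bound the posterior mean by $4N$.

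There are at most $KT$ blocks, so the error is at most $\epsilon/2$. A top-level try succeeds with probability at least $A^{-b}/4$ and costs at most $TA^{b(K-1)}$. The expected time is at most $4TA^{bK}$. ∎

**Proof of Theorem 3.** *The model.* Divide $\{1,\dots,b^L\}$ into nested blocks, where level $j$ has length $b^{j-1}$ for $1\le j\le L+1$. At the first step of every block of level at most $L$, the chain draws a uniform symbol from $\{1,\dots,b\}$. The state lists all symbols drawn so far. The evidence $E_t$ lists the symbols of all blocks that have ended by time $t$. Nothing changes after time $b^L$.

The final posterior is a point mass. Each $\rho_s$ is uniform on at most $b^L$ states, so $h_{s,t}\le b^L$ and $N\le Tb^L$. Once a sample disagrees with the evidence, all its descendants have likelihood zero, and advancing them reveals nothing.

*Attempts and widths.* When a sample with no mismatch advances to the first step of a block, it opens a new *attempt* on that block. The resulting sample, its copies and its descendants *belong* to this attempt.

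When a sample with no mismatch reaches the end of one or more blocks, we check their symbols in increasing order of level, stopping at a mismatch. An attempt is *completed* when its symbol is first checked. An attempt of level $L+1$ is completed when one of its samples passes all checks at time $b^L$. We reveal the result of every check to the filter, which can only help it. Given everything revealed earlier, a symbol checked for the first time matches with probability $1/b$.

The *width* of an attempt is the largest number of registers belonging to it at any moment from its opening to its completion, inclusive. Let $C_{j,k}$ be the expected number of completed attempts of level $j$ and width at most $k$. Then $C_{j,0}=0$ and $C_{1,k}\le\tau$. We claim that

$$C_{j+1,k}\le C_{j,k-1}+b^{-b}\,C_{j,k}.\tag{4}$$

Let $\alpha$ be an attempt of level $j+1$. For $1\le i\le b$, consider the attempts on its $i$th sub-block that are opened within $\alpha$. *Designate* the first of these, if any, to occupy $k$ registers before its own symbol is checked.

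Suppose that $\alpha$ has width at most $k$ and is completed by a sample $z$. Then $z$ belongs to attempts $\alpha_1,\dots,\alpha_b$ on the sub-blocks. All of them have been completed with matching symbols, and all have width at most $k$. There are two cases.

First, some $\alpha_i$ may have width at most $k-1$. Since $\alpha_i$ determines $\alpha$, this case contributes at most $C_{j,k-1}$.

Otherwise every $\alpha_i$ has width $k$. Then, for each $i$, some attempt is designated before $\alpha$ is completed. At that moment it occupies $k$ registers, and so it occupies *all* registers belonging to $\alpha$. Hence $z$ belongs to it, and it equals $\alpha_i$. Thus all $b$ designated attempts have matching symbols.

Each designation is made before the corresponding symbol is checked. The first of these checks is that of $\alpha_1$, the attempt opened together with $\alpha$. Given the history just before that check, all $b$ symbols match with probability at most $b^{-b}$. Each completed attempt of width at most $k$ plays the role of $\alpha_1$ for at most one $\alpha$. So this case contributes at most $b^{-b}C_{j,k}$, which proves (4).

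Unrolling (4) gives

$$C_{L+1,K}\le\tau\sum_{i=0}^{K-1}\binom Li b^{-b(L-i)}\le\tau\,2^L\,b^{-b(L-K+1)}.$$

A correct output requires a completed attempt of level $L+1$, and its width is necessarily at most $K$. ∎

## Appendix C: Memory Measured in Bits

A general algorithm might inspect its samples, compress them, or fit a model to them. This does not help in the worst case. Suppose that states are $\lambda$-bit strings. A simulator call reads a state from a designated part of memory, overwrites it with the next state, and reports its likelihood.

**Theorem 4.** *Fix the parameters of Theorem 3 and an integer $\tau$. There are families of models with $\lambda$-bit states, and the same $N$, with the following property as $\lambda\to\infty$. Every algorithm with $(K+\frac12)\lambda$ bits of memory and at most $\tau$ simulator calls has, on some member of the family, success probability at most (1) plus $o(1)$.*

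*Proof.* We adapt the compression argument for pebbling of Dwork, Naor and Wee [18].

Give each non-initial state $\lfloor2^{\lambda/4}\rfloor$ independent uniform names, and let the simulator return a random name of the next state. Success means outputting a name of the correct final state. With probability $1-o(1)$, all names are distinct, none is issued twice, and no unissued name is guessed. We may therefore assume that each valid call issues a fresh uniform string and that unissued strings are rejected. We count the output as a final submission of a name.

Consider the moment when a call has read its argument but has not yet answered. An issued name is *held* if, given the algorithm's history, it will be submitted later with probability at least $1/\lambda$. We claim that, with probability $1-o(1)$, at most $K-1$ names are held at every call.

Suppose that $K$ names are held, and run $\lambda^2$ independent continuations. Except with probability $Ke^{-\lambda}$, each of these names is submitted in some continuation. Given the other names and the randomness of the continuations, we can recover all $K$ names by simulation from:

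- the $(K-\frac12)\lambda$ bits that the call does not overwrite;
- the transcript so far, with names replaced by serial numbers;
- the serial numbers of the $K$ names, and the place in the continuations where each is first submitted.

The last two items take $O(\log\lambda)$ bits. So $K\lambda$ uniform bits would have a description of length $(K-\frac12)\lambda+O(\log\lambda)$. This has probability $o(1)$, which proves the claim.

A register filter can now run the algorithm internally, with invented names. It keeps the sample behind each name until that name first fails to be held. At each call it needs $K-1$ registers for the held samples and one for the advance. A discarded name is later submitted with total probability at most $\tau/\lambda$. Theorem 3 completes the proof. ∎

## References

[1] N. Wiebe, C. Granade, A. Kapoor and K. M. Svore. Approximate Bayesian inference via rejection filtering. arXiv:1511.06458, 2015.

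[2] A. Doucet, S. Godsill and C. Andrieu. On sequential Monte Carlo sampling methods for Bayesian filtering. *Statistics and Computing* 10, 2000.

[3] P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.

[4] D. Crisan, P. Del Moral and T. Lyons. Discrete filtering using branching and interacting particle systems. *Markov Processes and Related Fields* 5, 1999.

[5] G. Deligiannidis, A. Doucet and S. Rubenthaler. Ensemble rejection sampling. arXiv:2001.09188, 2020.

[6] P. Grassberger. Pruned-enriched Rosenbluth method. *Physical Review E* 56, 1997.

[7] A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation* 82, 1989.

[8] J. N. Corcoran and D. Jennings. Particle filtering and smoothing using windowed rejection sampling. arXiv:1407.4414, 2014.

[9] B. Paige, F. Wood, A. Doucet and Y. W. Teh. Asynchronous anytime sequential Monte Carlo. *NIPS*, 2014.

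[10] N. Golowich et al. Reject, resample, repeat: Understanding parallel reasoning in language model inference. Preprint, 2026.

[11] C. H. Bennett. Time/space trade-offs for reversible computation. *SIAM Journal on Computing* 18, 1989.

[12] A. Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optimization Methods and Software* 1, 1992.

[13] P. Flajolet, J.-C. Raoult and J. Vuillemin. The number of registers required for evaluating arithmetic expressions. *Theoretical Computer Science* 9, 1979.

[14] G. A. Burd, E. C. Waymire and R. D. Winn. A self-similar invariance of critical binary Galton–Watson trees. *Bernoulli* 6, 2000.

[15] O. Goldreich and A. Kahan. How to construct constant-round zero-knowledge proof systems for NP. *Journal of Cryptology* 9, 1996.

[16] S.-H. Jun and A. Bouchard-Côté. Memory (and time) efficient sequential Monte Carlo. *ICML*, 2014.

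[17] D. E. Knuth. Estimating the efficiency of backtrack programs. *Mathematics of Computation* 29, 1975.

[18] C. Dwork, M. Naor and H. Wee. Pebbling and proofs of work. *CRYPTO*, 2005.
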